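# A short error analysis of multi-task gradient learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ying and Campbell derived rates at which least square multi-task gradient learning recovers a regression function together with its gradient. We give a short, self-contained proof of these rates. The sample error is bounded by counting index quadruples, and the regularization error by a change of variables and the Cauchy–Schwarz inequality. No Rademacher averages, concentration inequalities or integral operators are needed. The argument uses less regularity than the original and also gives faster rates. Finally, counterexamples show that the printed theorem needs two amendments: a regularity assumption used in its proof cannot be omitted, and two exponents in its second assertion must be made to agree.

## 1 Introduction

Let $X\subseteq\mathbb R^d$ be a compact input space, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times[-M,M]$. The regression function $f_\rho(x)=\mathbb E[y\mid x]$ predicts the output, and its gradient shows which variables the prediction depends on. Ying and Campbell [9] estimate the pair $\vec f_\rho=(f_\rho,\nabla f_\rho)$ by fitting local affine models whose coefficients form a function in a vector-valued reproducing kernel Hilbert space (RKHS).

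Their main result [9, Theorem 7] bounds the mean square error of this estimator when the input density is $\theta$-Hölder continuous. With bandwidth $s$ and regularization parameter $\lambda$, it makes two assertions.

* **(A)** For $\lambda=s^{2\theta}$ and $s=m^{-1/(3(d+2)+4\theta)}$, the error is $O(m^{-\theta/(3(d+2)+4\theta)})$.
* **(B)** For uniformly distributed inputs, $\lambda=s^\theta$ and $s=m^{-1/(3(d+2)+5\theta)}$, the error is $O(m^{-\theta/(3(d+2)+3\theta)})$.

In this paper we derive the theorem from one elementary inequality, assuming no more than the original proof uses. Assertion (A) follows with the printed parameters and rate. The mismatch between $5\theta$ and $3\theta$ in (B) appears to be a misprint, and we show that it makes (B) false. We prove both corrections, with $3\theta$ in both places and with $5\theta$ in both places.

Section 2 recalls the algorithm. Section 3 states the error bound and deduces the rates. Section 4 explains why the printed statement has to be amended. The main proof, which consists of two lemmas, opens the appendix.

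### 1.1 Related work

Kernel methods for learning gradients were introduced by Mukherjee and Zhou [5]. They treat an estimator of the gradient alone, using a concentration inequality for Hilbert-space-valued random variables and a comparison of integral operators. Mukherjee and Wu [3] treat classification through the excess risk and Rademacher averages. Extensions to manifolds and to sparse penalties appear in [4] and [8].

The proof in [9] follows [3]. It compares the excess risk with an auxiliary quadratic form in both directions, removes the region where the density is small, and decomposes the excess risk. For the remaining uniform deviation bound it refers to [3].

Our argument borrows three ideas. Reducing the sample error to the empirical gradient at the population minimizer is the method of Smale and Zhou [6] and of [5], which is the closest earlier analysis. Bounding the weighted loss from below on balls of radius $s$ comes from [3, 9]. Counting overlapping pairs of indices goes back to Hoeffding [2].

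The simplification lies in how little else is needed. The excess risk never appears. A single count replaces all the probabilistic tools and also handles the diagonal terms of the empirical loss. The Cauchy–Schwarz inequality replaces both the truncation of the density and the comparison of operators.

## 2 Multi-task kernels and the least square algorithm

A multi-task kernel is a map $\mathcal K:X\times X\to\mathbb R^{(d+1)\times(d+1)}$ for which every finite block matrix $(\mathcal K(t_i,t_j))_{i,j}$ is symmetric and positive semi-definite. Its RKHS $\mathcal H_{\mathcal K}$ consists of functions $\vec f=(f_1,\vec f_2):X\to\mathbb R\times\mathbb R^d$ and satisfies
$$\vec f(u)\cdot v=\langle\vec f,\mathcal K(\cdot,u)v\rangle_{\mathcal K},\qquad u\in X,\ v\in\mathbb R^{d+1}.$$
The affine model that $\vec f$ attaches to a point $u$ predicts at $x$ the value
$$T\vec f(x,u):=f_1(u)+\vec f_2(u)\cdot(x-u)=\langle\vec f,\phi(x,u)\rangle_{\mathcal K},\qquad \phi(x,u):=\mathcal K(\cdot,u)\binom{1}{x-u}.$$
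Put $w(v)=s^{-(d+2)}e^{-\|v\|^2/2s^2}$ and $w_{ij}=w(x_i-x_j)$. The least square multi-task gradient learning (LSMGL) estimator of [9] is
$$\vec f_{\mathbf z}=\arg\min_{\vec f\in\mathcal H_{\mathcal K}}\Big\{\frac1{m^2}\sum_{i,j=1}^m w_{ij}\big[y_i-T\vec f(x_i,x_j)\big]^2+\lambda\|\vec f\|_{\mathcal K}^2\Big\}.\tag{1}$$

## 3 Statistical error analysis

Let $\rho_X$ be the marginal distribution of the inputs, and write $\|\vec f\|_{\rho_X}^2=\int_X\|\vec f(u)\|^2d\rho_X(u)$. We make three hypotheses.

**(H1)** The marginal $\rho_X$ has a density $p$. For some $c_\rho>0$ and $0<\theta\le1$, and for all $t>0$ and $x,u\in X$,
$$\rho_X\big(\operatorname{dist}(\cdot,\partial X)<t\big)\le c_\rho t,\qquad |p(x)-p(u)|\le c_\rho\|x-u\|^\theta.$$

**(H2)** The pair $\vec f_\rho=(f_\rho,\nabla f_\rho)$ belongs to $\mathcal H_{\mathcal K}$.

**(H3)** The kernel is measurable and bounded. For some $L$ and $\rho_X$-almost all $x,u$,
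$$|f_\rho(x)-f_\rho(u)-\nabla f_\rho(u)\cdot(x-u)|\le L\|x-u\|^{1+\theta}.\tag{2}$$

Hypotheses (H1) and (H2) are those stated in [9]. There the boundary condition is imposed only for $t$ below a fixed constant, which is equivalent after enlarging $c_\rho$.

Hypothesis (H3) is a weaker form of what [9] uses tacitly. Boundedness enters the proof of Lemma 8 there. The proof of Lemma 9 uses (2) with exponent $2$, which implies (2) because $X$ is bounded.

For smooth kernels (H3) is automatic. Indeed, let $\mathcal K$ be the restriction of a $C^\infty$ multi-task kernel on $\mathbb R^d$. By (H2), $f_\rho$ is the restriction of a function in the RKHS of the scalar kernel $\mathcal K_{11}$ on $\mathbb R^d$ [1], and every function in the RKHS of a $C^\infty$ kernel is $C^\infty$ [7, Corollary 4.36]. Taylor's theorem gives (2) for interior points $u$, and $\rho_X(\partial X)=0$ by (H1).

**Theorem 1** *Assume (H1)–(H3). There is a constant $c$ such that, for all $m\in\mathbb N$, $0<s\le1$ and $s^{2\theta}\le\lambda\le1$,*
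$$\mathbb E\big[\|\vec f_{\mathbf z}-\vec f_\rho\|_{\rho_X}^2\big]\le c\Big(s^\theta+\sqrt\lambda+\frac1{m\lambda^2s^{2(d+2)}}\Big).\tag{3}$$
*If $\inf_Xp>0$, in particular if $\rho_X$ is uniform, then $\sqrt\lambda$ can be replaced by $\lambda$.*

The proof is in the appendix. The rates follow by substitution.

**Corollary 2** *Assume (H1)–(H3) and let $s=m^{-1/N}$. The bound*
$$\mathbb E\big[\|\vec f_{\mathbf z}-\vec f_\rho\|_{\rho_X}^2\big]\le 3c\,m^{-\theta/N}$$
*holds for all $m\in\mathbb N$ in each of the following cases.*

1. *$\lambda=s^{2\theta}$ and $N\ge2(d+2)+5\theta$.*
2. *$\rho_X$ is uniform, $\lambda=s^\theta$ and $N\ge2(d+2)+3\theta$.*

**Proof:** Since $1/m=s^N$, each of the three terms in the relevant form of (3) is at most $s^\theta=m^{-\theta/N}$. ■

Case 1 with $N=3(d+2)+4\theta$ is assertion (A). Case 2 with $N=3(d+2)+3\theta$ gives the rate printed in (B), and with $N=3(d+2)+5\theta$ it covers the bandwidth printed in (B). The smallest admissible values of $N$ improve on both rates of [9]. The resulting exponent $\theta/(2d+4+5\theta)$ in case 1 is the one obtained for the gradient-only estimator in [4, Corollary 3.1].

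## 4 Limits of the error bounds

Corollary 2 departs from the wording of [9, Theorem 7] by stating (H3) and by matching the exponents in (B). The next proposition shows that the theorem is false if either change is omitted. It plays no part in the proof of Theorem 1.

**Proposition 3** *Let $d=1$ and let $\rho_X$ be uniform on $X=[0,2\pi]$, so that (H1) holds for every $\theta$. Let $s=s(m)$ and $\lambda=\lambda(m)$ lie in $(0,1]$, and let $\varepsilon_m>0$. Consider the property*
$$\sup_m\ \varepsilon_m^{-1}\,\mathbb E\big[\|\vec f_{\mathbf z}-\vec f_\rho\|_{\rho_X}^2\big]=\infty.\tag{4}$$

1. *If $\varepsilon_m/\lambda\to0$, then (4) holds for some $C^\infty$ kernel and some $\rho$ satisfying (H2) and (H3).*
2. *If $m\lambda s^3\ge1$ and $\varepsilon_m\log^2m\to0$, then (4) holds for some continuous kernel and some $\rho$ satisfying (H2).*

The printed form of (B) has $\lambda=m^{-\theta/(9+5\theta)}$ and claims the rate $\varepsilon_m=m^{-\theta/(9+3\theta)}$, so part 1 refutes it. All parameter choices in Corollary 2 satisfy $m\lambda s^3\ge1$. By part 2, none of them guarantees a polynomial rate if (2) is dropped. The examples are constructed in the appendix.

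## 5 Conclusions

We have obtained the convergence rates of LSMGL from the optimality conditions of two quadratic problems, a change of variables and a count of indices. The same argument sharpens the rates and requires only a Taylor remainder of order $1+\theta$. We have not tried to optimize the power of $s$ in the sample error, and we do not claim that the improved rates are best possible.

## References

[1] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68: 337–404, 1950.

[2] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19: 293–325, 1948.

[3] S. Mukherjee & Q. Wu. Estimation of gradients and coordinate covariation in classification. *J. Machine Learning Research* 7: 2481–2514, 2006.

[4] S. Mukherjee, Q. Wu & D. X. Zhou. Learning gradients on manifolds. *Bernoulli* 16: 181–207, 2010.

[5] S. Mukherjee & D. X. Zhou. Learning coordinate covariances via gradients. *J. Machine Learning Research* 7: 519–549, 2006.

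[6] S. Smale & D. X. Zhou. Learning theory estimates via integral operators and their approximations. *Constr. Approx.* 26: 153–172, 2007.

[7] I. Steinwart & A. Christmann. *Support Vector Machines.* Springer, New York, 2008.

[8] G. B. Ye & X. Xie. Learning sparse gradients for variable selection and dimension reduction. arXiv:1006.5060, 2010.

[9] Y. Ying & C. Campbell. Learning coordinate gradients with multi-task kernels. *COLT*, 2008.

## Appendix

### Proof of Theorem 1

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $m$, $s$ and $\lambda$. Since $\mathcal K$ and $X$ are bounded, the reproducing property gives
$$\|\vec f\|_{\rho_X}\le\|\vec f\|_\infty\lesssim\|\vec f\|_{\mathcal K},\qquad \|\phi(x,u)\|_{\mathcal K}\lesssim1.$$
Let $\|\cdot\|_w$ be the $L^2$ norm for the measure $w(x-u)\,d\rho_X(x)\,d\rho_X(u)$ on $X\times X$. Regard $f_\rho$ as the function $(x,u)\mapsto f_\rho(x)$, and define
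$$\vec f_\lambda=\arg\min_{\vec f\in\mathcal H_{\mathcal K}}\big\{\|f_\rho-T\vec f\|_w^2+\lambda\|\vec f\|_{\mathcal K}^2\big\}.\tag{5}$$
The minimizer exists because the objective is continuous and strongly convex. Under the assumptions of Theorem 1, we bound its distance first to $\vec f_\rho$ and then to $\vec f_{\mathbf z}$.

**Lemma 4** *We have $\|\vec f_\lambda\|_{\mathcal K}\lesssim1$ and $\|\vec f_\lambda-\vec f_\rho\|_{\rho_X}^2\lesssim s^\theta+\sqrt\lambda$. If $\inf_Xp>0$, then $\sqrt\lambda$ can be replaced by $\lambda$.*

**Proof:** By (2),
$$\|f_\rho-T\vec f_\rho\|_w^2\le L^2\|p\|_\infty\int_{\mathbb R^d}w(v)\|v\|^{2+2\theta}dv\lesssim s^{2\theta}\le\lambda.$$
So the objective in (5) is $\lesssim\lambda$ at $\vec f_\rho$, and therefore also at $\vec f_\lambda$. Hence $\|\vec f_\lambda\|_{\mathcal K}\lesssim1$, and by the triangle inequality $\vec h=\vec f_\lambda-\vec f_\rho$ satisfies
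$$\|\vec h\|_\infty\lesssim1,\qquad\|T\vec h\|_w^2\lesssim\lambda.\tag{6}$$

Extend $p$ by zero outside $X$, and let $p_s(u)=\inf_{\|x-u\|<s}p(x)$. This function is upper semicontinuous and $0\le p_s\le p$. If $u\in X$ and $\operatorname{dist}(u,\partial X)\ge s$, then $p(u)-p_s(u)\le c_\rho s^\theta$. The rest of $X$ has $\rho_X$-measure at most $c_\rho s$. Thus, with $|X|$ the volume of $X$,
$$\int_X(p-p_s)\,du\le c_\rho|X|s^\theta+c_\rho s\lesssim s^\theta.\tag{7}$$

In the integral defining $\|T\vec h\|_w^2$, keep only the points $x=u+sv$ with $\|v\|<1$. This gives
$$\|T\vec h\|_w^2\ge\int_Xp(u)p_s(u)\int_{\|v\|<1}e^{-\|v\|^2/2}\Big(\frac{h_1(u)}s+\vec h_2(u)\cdot v\Big)^2dv\,du.$$
The inner integral is a fixed quadratic form evaluated at $(h_1(u)/s,\vec h_2(u))$. The form is positive definite, since a nonzero affine function cannot vanish on a ball. As $s\le1$, we conclude from (6) that
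$$\int_Xp\,p_s\|\vec h\|^2du\lesssim\lambda.\tag{8}$$

Now (6) and (7) give
$$\|\vec h\|_{\rho_X}^2=\int_X(p-p_s)\|\vec h\|^2du+\int_Xp_s\|\vec h\|^2du\lesssim s^\theta+\int_Xp_s\|\vec h\|^2du.$$
If $\inf_Xp>0$, the last integral is $\lesssim\lambda$ by (8). In general, the Cauchy–Schwarz inequality, $p_s^2\le p\,p_s$, (6) and (8) bound it by
$$\Big(\int_Xp\,p_s\|\vec h\|^2du\Big)^{1/2}\Big(\int_X\|\vec h\|^2du\Big)^{1/2}\lesssim\sqrt\lambda.\qquad■$$

**Lemma 5** *We have $\mathbb E\big[\|\vec f_{\mathbf z}-\vec f_\lambda\|_{\mathcal K}^2\big]\lesssim m^{-1}\lambda^{-2}s^{-2(d+2)}$.*

**Proof:** Let $\phi_{ij}=\phi(x_i,x_j)$ and
$$\xi_{ij}=w_{ij}\big(y_i-\langle\vec f_\lambda,\phi_{ij}\rangle_{\mathcal K}\big)\phi_{ij}-\lambda\vec f_\lambda,\qquad\bar\xi=\frac1{m^2}\sum_{i,j}\xi_{ij}.$$
The optimality condition for (1) says that this average vanishes when $\vec f_\lambda$ is replaced by $\vec f_{\mathbf z}$. Subtracting that identity, and writing $\vec g=\vec f_{\mathbf z}-\vec f_\lambda$, we get
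$$\bar\xi=\lambda\vec g+\frac1{m^2}\sum_{i,j}w_{ij}\langle\vec g,\phi_{ij}\rangle_{\mathcal K}\,\phi_{ij}.$$
Therefore $\langle\bar\xi,\vec g\rangle_{\mathcal K}\ge\lambda\|\vec g\|_{\mathcal K}^2$, and so $\|\vec g\|_{\mathcal K}\le\|\bar\xi\|_{\mathcal K}/\lambda$.

For $i\ne j$ we have $\mathbb E[y_i\mid x_i,x_j]=f_\rho(x_i)$. The optimality condition for (5) thus says that $\mathbb E\langle\xi_{ij},\vec f\rangle_{\mathcal K}=0$ for every fixed $\vec f\in\mathcal H_{\mathcal K}$. By independence, $\mathbb E\langle\xi_{ij},\xi_{kl}\rangle_{\mathcal K}=0$ whenever $i,j,k,l$ are all distinct.

At most $6m^3$ quadruples $(i,j,k,l)$ contain a repeated index. Moreover $\|\xi_{ij}\|_{\mathcal K}\lesssim s^{-(d+2)}$ for all $i,j$, because $w_{ij}\le s^{-(d+2)}$, $|y_i|\le M$, $\|\vec f_\lambda\|_{\mathcal K}\lesssim1$ and $s,\lambda\le1$. Consequently
$$\lambda^2\,\mathbb E\|\vec g\|_{\mathcal K}^2\le\mathbb E\|\bar\xi\|_{\mathcal K}^2=\frac1{m^4}\sum_{i,j,k,l}\mathbb E\langle\xi_{ij},\xi_{kl}\rangle_{\mathcal K}\lesssim\frac1{m\,s^{2(d+2)}}.\qquad■$$

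Theorem 1 follows from the two lemmas and the inequality
$$\|\vec f_{\mathbf z}-\vec f_\rho\|_{\rho_X}^2\lesssim\|\vec f_{\mathbf z}-\vec f_\lambda\|_{\mathcal K}^2+\|\vec f_\lambda-\vec f_\rho\|_{\rho_X}^2.\qquad■$$

### Proof of Proposition 3

We find a hard target for each $m$, and then pass to a single target by the usual appeal to the uniform boundedness principle.

Take positive numbers $a_k$ with $\sum_{k\ge1}a_k^2<\infty$, and distinct positive integers $n_k$. Set
$$g_k(x)=\frac{a_k}{n_k}\sin(n_kx),\qquad\alpha_k=(4g_k,0)^T,\qquad\beta_k=(0,g_k')^T,$$
$$\mathcal K(x,t)=\sum_k\big[\alpha_k(x)\alpha_k(t)^T+\beta_k(x)\beta_k(t)^T\big].$$
The series converges uniformly, so $\mathcal K$ is a continuous multi-task kernel. An expansion in the $\alpha_k,\beta_k$ with square-summable coefficients also converges uniformly. It determines its coefficients, since these functions are nonzero and orthogonal in $L^2_{\rho_X}$. They therefore form an orthonormal basis of $\mathcal H_{\mathcal K}$.

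Let $V$ be the closed span in $\mathcal H_{\mathcal K}$ of the vectors $F_k=(g_k,g_k')^T=\frac14\alpha_k+\beta_k$. Convergence in $\mathcal H_{\mathcal K}$ implies uniform convergence, so each $F\in V$ has the form $(f,f')^T$ with $f\in C^1(X)$. The noiseless outputs $y=f(x)$ are bounded and define a distribution with $\vec f_\rho=F$, so (H2) holds.

The estimator (1) is linear in the outputs. Comparing its objective value with that of the zero function gives
$$\lambda\|\vec f_{\mathbf z}\|_{\mathcal K}^2\le s^{-3}\|f\|_\infty^2.\tag{9}$$
Hence $R_mF=\vec f_{\mathbf z}-F$ defines a bounded linear map from $V$ to $L^2(\rho_X^m;L^2_{\rho_X})$, and $\|R_mF\|^2$ is the mean square error for the target $F$. By the uniform boundedness principle, (4) holds for some $F\in V$ as soon as $\|R_m\|^2/\varepsilon_m\to\infty$.

We claim that
$$\mathbb E\|\vec f_{\mathbf z}\|_{\mathcal K}^2\le\tfrac14\ \text{ for the target }F_k\quad\Longrightarrow\quad\|R_m\|\ge a_k/3.\tag{10}$$
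Indeed, the coefficient $b=\langle\vec f_{\mathbf z},\beta_k\rangle_{\mathcal K}$ then satisfies $\mathbb E|b|\le\frac12$. Orthogonality in $L^2_{\rho_X}$ gives
$$\|R_mF_k\|^2\ge\mathbb E[(1-b)^2]\,\|\beta_k\|_{\rho_X}^2\ge a_k^2/8.$$
Since $\|F_k\|_{\mathcal K}^2=17/16$, the claim follows.

For part 1, take $a_k=2^{-k}$ and $n_k=k$. The series then defines a $C^\infty$ kernel on $\mathbb R$, so (H3) holds for every target in $V$. Choose $k$ with $\sqrt\lambda/8<a_k\le\sqrt\lambda/4$. For the target $F_k$, compare $\vec f_{\mathbf z}$ with $(g_k,0)^T$ in (1). As $|g_k'|\le a_k$,
$$\lambda\,\mathbb E\|\vec f_{\mathbf z}\|_{\mathcal K}^2\le\frac{a_k^2}{2\pi}\int_{\mathbb R}w(v)v^2dv+\frac\lambda{16}=\frac{a_k^2}{\sqrt{2\pi}}+\frac\lambda{16}\le\frac\lambda8.$$
By (10), $\|R_m\|\ge\sqrt\lambda/24$, and so $\|R_m\|^2/\varepsilon_m\to\infty$.

For part 2, take $a_k=1/k$ and $n_k=2^k$, and choose $k=1+\lceil\log_4m\rceil$. For the target $F_k$, inequality (9) and $m\lambda s^3\ge1$ give $\|\vec f_{\mathbf z}\|_{\mathcal K}^2\le m4^{-k}\le\frac14$. By (10), $\|R_m\|\ge1/(3k)$, and again $\|R_m\|^2/\varepsilon_m\to\infty$. ■
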